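# Sketching versus Subsampling for Structured Binary Generalized Linear Models: A Rational-Link Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when a binary generalized linear model can be compressed in one pass and still be estimated at the full-data rate. The parameter is $s$-sparse and lies in the unit $L_1$ ball, and the $n$ covariates are drawn from an unknown, nearly uniform distribution on $\{\pm1\}^p$. If the link is a rational function of degree $d$, an additive sketch of $O(p^{d+1}\log n)$ bits attains squared error $O(s\log p/n)$. If the link is not rational, as in logistic and probit regression, sketching is essentially no better than subsampling. Specifically, let $n$ be at most any fixed power of $p$, let $p$ and $s$ exceed suitable constants, and allow as many bits as $m$ data rows occupy. Every method whose output law ignores the row order then has squared error $\Omega(s/m)$ when $m\ge s^2$. Keeping $m$ rows matches this within a factor $O(\log p)$, and within a constant when $s=p$. If the row order may depend on the data, every one-pass method has squared error at least $p^{-\zeta}/m$, for any fixed $\zeta>0$.

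## 1 Introduction

We study binary generalized linear models (GLMs)

$$\mathbb P(y_i=1\mid x_i)=g(x_i^T\theta^*),\qquad i=1,\dots,n, \tag{1}$$

with covariates $x_i\in\{\pm1\}^p$, responses $y_i\in\{0,1\}$, a known increasing link $g$ and an $s$-sparse parameter $\theta^*$. Logistic regression has $g(t)=1/(1+e^{-t})$. For a well-conditioned design, the full data yield squared error $O(s\log p/n)$.

When $n$ is large, one would like to compress the data once and compute with the compressed version only. [Gu and Banerjee, 2019] pursued this plan for structured GLMs, using a random projection $SX$ with $m$ rows. Their iterations converge geometrically, but their bound contains a sketching term in addition to the statistical error. For sparse parameters its square is of order $s\log p/m$, which is also the error obtained by keeping $m$ rows and discarding the rest.

For least squares this term can be avoided, because $X^TX$ and $X^Ty$ retain everything in $O(p^2)$ numbers. Does logistic regression have a comparable summary? It could contain higher moments, nonlinear random features or carefully selected rows. It need not approximate the loss, and it may exploit the correctness of (1). We show that the answer depends on whether $g$ is a rational function.

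We make three contributions. They assume $\|\theta^*\|_1\le1$ and an unknown design whose density is between $1/2$ and $3/2$ times the uniform one. Memory is counted in bits, and one row is $p+1$ bits.

First, for a rational link of degree $d$, a sketch of $O(p^{d+1}\log n)$ bits attains the full-data rate. Given $\|\theta^*\|_1$, projected gradient descent on this sketch converges geometrically to that rate. The exponent $d+1$ is optimal among order-invariant methods when $n\ge p^{2d+2}$ and $s$ is a large enough constant (Theorems 2 and 3).

Second, let the link be non-rational and $n\le p^A$ for any fixed $A$. For $p$ and $s$ above constants depending on $g$ and $A$, every order-invariant method with $m\ge s^2$ rows of memory has worst-case error

$$\mathbb E\|\hat\theta-\theta^*\|_2^2\ \ge\ c(g,A)\,\frac sm \tag{2}$$

(Theorem 4). This covers every finite-precision sum of features, linear or not, with every decoder. Such a sketch is worth no more than the raw rows that would fit in its place, up to a factor $O(\log p)$.

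Third, we remove the invariance requirement. For any fixed $\zeta>0$, every one-pass algorithm has error at least $p^{-\zeta}/m$ under some data-dependent ordering of a correctly specified sample (Theorem 5). The conditions are again a non-rational link and $n\le p^A$, with thresholds on $p$ and $s$ that now also depend on $\zeta$. For constant $s$, this is tight within a factor $O(p^\zeta\log p)$.

Section 2 gives the setting and earlier work, and Section 3 gives the algorithms. Sections 4 and 5 treat rational and general links. Section 6 compares the results with SGD, Section 7 contains the proofs, and Section 8 concludes.

**Notations:** We write $z_i=(x_i,y_i)$, $[n]=\{1,\dots,n\}$, $g_1=g$ and $g_0=1-g$. The uniform law on $\{\pm1\}^p\times\{0,1\}$ is $U$, and $P_{\mathcal K}$ is Euclidean projection onto $\mathcal K$. We assume $p\ge2$ and $1\le s\le p$. Positive constants $c,C$ may depend on $g,A,\zeta$, but never on $n,p,s,m$.

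## 2 Background and Related Work

### 2.1 The Statistical Model

**Assumption 1** *(Link) The function $g:[-1,1]\to(0,1)$ is continuously differentiable and $g'>0$.*

**Assumption 2** *(Design and Parameter) The rows are i.i.d. and follow (1). The density of $x_i$ with respect to the uniform law on $\{\pm1\}^p$ takes values in $[1/2,3/2]$, and*
$$\theta^*\in\Theta_s=\{\theta:\|\theta\|_0\le s,\ \|\theta\|_1\le1\}.$$

Both assumptions hold throughout, and $\mathcal P_s$ denotes the resulting class of distributions. For every member, the eigenvalues of $\mathbb E xx^T$ lie in $[1/2,3/2]$.

### 2.2 Rational Degree

The *rational degree* $d(g)$ is the least $d$ such that $Qg=P$ on $[-1,1]$ for polynomials $P$ and $Q\ne0$ of degree at most $d$. If there is no such $d$, we set $d(g)=\infty$ and call $g$ non-rational.

In a minimal representation $Q$ has no zero in $[-1,1]$, since $P$ would share that zero and the common factor could be cancelled. We therefore take $Q>0$.

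### 2.3 One-Pass Algorithms

A *one-pass algorithm with $B$ bits* has a state with at most $2^B$ values and free access to a random seed $\omega$. It receives the pairs $(i,z_i)$ in some order $\sigma$. Each new state is an arbitrary function of the old state, the current pair, the time and the seed. The output $\hat\theta$ is a function of the final state and the seed. Computation is unrestricted. The algorithm has *$m$ rows of memory* if $B=m(p+1)$, where $m\ge1$ is an integer.

Its risk is

$$\mathcal R_s=\sup_{\mathcal P_s}\ \mathbb E_z\max_\sigma\ \mathbb E_\omega\|\hat\theta-\theta^*\|_2^2. \tag{3}$$

Thus the order may depend on the data but not on the seed.

The algorithm is *order-invariant* if, for every fixed dataset, the law of $\hat\theta$ is the same for all $\sigma$. In this case (3) is the ordinary worst-case mean squared error. Any estimator computed from a sum $\sum_i\Phi_{i,\omega}(z_i)$ in a finite abelian group is order-invariant. Examples are fixed-point versions of $(SX,Sy)$, Gram matrices, moment tensors, random feature averages and their combinations.

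### 2.4 Standard Inequalities

We use three results from [O'Donnell, 2014; Boucheron *et al.*, 2013].

* **Bonami.** A polynomial $f$ of degree $r$ in independent uniform signs satisfies $\|f\|_{L^\ell}\le\ell^{r/2}\|f\|_{L^2}$ for $\ell\ge2$.
* **Donsker–Varadhan.** For laws $\nu,\nu_0$ on a finite set, $\mathbb E_\nu f\le \mathrm{KL}(\nu\|\nu_0)+\ln\mathbb E_{\nu_0}e^f$.
* **Bernstein.** Take $M$ sums, each of at most $n$ independent centered variables bounded by 1 and with variance at most $V$. Their expected maximum is at most $\sqrt{2nV\ln M}+\ln M$.

### 2.5 Related Work

The closest statistical result is due to [Pilanci and Wainwright, 2016]. In the Gaussian linear model, they show that estimators based on $(SX,Sy)$ have the error of about $m$ samples, for the usual random matrices $S$. That bound concerns one form of summary, and the Gram matrix escapes it. Theorem 4 allows every order-invariant summary.

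A second line of work approximates the loss on worst-case data. For logistic regression, [Munteanu and Omlor, 2024] give turnstile sketches, and [Munteanu *et al.*, 2018; Dexter *et al.*, 2024] give space lower bounds. [Mai *et al.*, 2023] bound the dimension of linear embeddings for sparse problems. [Li *et al.*, 2021] find a related dichotomy for sketching $L_q$ norms on a subspace, where even integers $q$ are exceptional. These lower bounds do not address estimation under a correct model. The distinction matters: for a rational link, the log-likelihood is not a polynomial, yet finitely many moments suffice for estimation.

Polynomial approximations of GLM likelihoods appear in [Huggins *et al.*, 2017], and feature-average sketches are surveyed in [Gribonval *et al.*, 2020]. Clearing a denominator is an old device in curve fitting [Levy, 1959]. Our convergence argument follows [Oymak *et al.*, 2018].

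The lower bounds borrow three ideas. Hiding a moment-matched perturbation comes from statistical query lower bounds [Diakonikolas *et al.*, 2017; Diakonikolas and Kane, 2022]; see [Dagan and Feldman, 2020] for non-interactive learning. Bounding a score conditioned on a short message is the approach of [Barnes *et al.*, 2020]. Truncating likelihood ratios along a computation comes from memory–sample lower bounds [Raz, 2017; Kol *et al.*, 2017]. For parities with bias $\gamma$, [Garg *et al.*, 2021] obtain memory proportional to $1/\gamma$. Matching subsampling requires essentially $1/\gamma^2$, which Sections 7.5 and 7.6 establish for our problem.

## 3 Sketched Algorithms

For a positive continuous weight $Q$, define

$$\Psi(\theta)=\mathbb E\big[x\,Q(x^T\theta)\,(g(x^T\theta)-y)\big]. \tag{4}$$

This field vanishes at $\theta^*$ for every design. Given an empirical version $\hat\Psi$, we use the estimator

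$$\hat\theta\in\operatorname*{argmin}_{\theta\in\Theta_s}\|\hat\Psi(\theta)\|_\infty. \tag{5}$$

Our baseline stores the rows with indices $1,\dots,m$ and takes $Q=1$.

**Proposition 1** *For every link and $1\le m\le n$, some order-invariant algorithm with $m$ rows of memory has $\mathcal R_s\le C\min\{s\log p,\,p\}/m$.*

If $g=P/Q$ has degree $d$, we take the denominator as the weight. Then

$$\hat\Psi(\theta)=\frac1n\sum_{i=1}^n x_i\big(P(x_i^T\theta)-y_iQ(x_i^T\theta)\big) \tag{6}$$

depends only on empirical moments of degree at most $d+1$ in $x$.

**Algorithm 1: Moment-Sketched Projected Gradient Descent**

> **Inputs:** the rows, $P$, $Q$, a radius $\lambda$ and a step size $\eta$.
>
> 1. For every monomial $\chi$ in at most $d+1$ distinct coordinates, accumulate $\sum_i\chi(x_i)$ and $\sum_iy_i\chi(x_i)$.
> 2. Set $\theta_0=0$ and $\mathcal K=\{\theta:\|\theta\|_1\le\lambda\}$.
> 3. For $r=0,1,\dots$, set $\theta_{r+1}=P_{\mathcal K}(\theta_r-\eta\hat\Psi(\theta_r))$.

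## 4 Rational Link Functions

Put $\kappa=\frac12(\min Q)(\min g')$ and $L=\frac32(\max Q)(\max g')$, with extrema over $[-1,1]$.

### 4.1 Convergence of the Moment Sketch

**Theorem 2** *Let $d(g)=d<\infty$. The sketch in Algorithm 1 is order-invariant and uses at most $2(p+1)^{d+1}\lceil\log_2(2n+1)\rceil$ bits. Estimator (5), computed from it, has $\mathcal R_s\le Cs\log p/n$. With $\lambda=\|\theta^*\|_1$ and $\eta=1/L$, the iterates satisfy*

$$\|\theta_r-\theta^*\|_2\le\Big(1-\frac\kappa L\Big)^r+\frac{2\sqrt s}{\kappa}Z\qquad\text{for all }r\ge0,$$

*where $Z$ is a random variable with $\mathbb EZ^2\le C\log p/n$.*

The iterates reach the full-data rate with no additional sketching term.

### 4.2 Optimality of the Sketch Size

**Theorem 3** *Let $d(g)=d<\infty$. There are $c,s_0>0$, depending only on $g$, such that for $s_0\le s\le p$ and all $n$, every order-invariant algorithm with $B\ge1$ bits has*

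$$\mathcal R_s\ge\frac{c}{nB/p^{d+1}+B^2}.$$

If $n\ge p^{2d+2}$ and $B\le p^{d+1}$, the first term of the denominator dominates. For such $n$, attaining the rate in Theorem 2 therefore requires $B\ge cp^{d+1}/(s\log p)$.

**Example (Linear Link):** For $g(t)=\frac12+\frac t4$ we have $d=1$, and the required size is essentially that of a Gram matrix.

**Example (Padé Link):** The Padé approximant $g(t)=\frac12+\frac{3t}{12+t^2}$ of the logistic function has $d=2$. Its required size is essentially $p^3$.

## 5 General Link Functions

### 5.1 Order-Invariant Sketches

**Theorem 4** *Let $A\ge1$ be an integer and suppose $d(g)\ge32A$, which holds for every non-rational link. There are $c,s_0,p_0>0$, depending only on $g$ and $A$, with the following property. If $p\ge p_0$, $s_0\le s\le p$ and $n\le p^A$, then every order-invariant algorithm with $m$ rows of memory has*

$$\mathcal R_s\ge c\min\Big\{\frac sm,\ \frac1{\sqrt m}\Big\}.$$

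For $s^2\le m\le n$, Proposition 1 matches this within a factor $O(\log p)$. For $s=p$ and $p^2\le m\le n$, the optimal risk is $\Theta(p/m)$. In particular, when $p^2\le n\le p^A$, an order-invariant method can reach risk $O(p/n)$ on $\mathcal P_p$ only by using $\Omega(np)$ bits. That is a constant fraction of the size of the dataset.

### 5.2 Arbitrary One-Pass Algorithms

An algorithm could instead adapt what it stores to a running estimate. This gains little if the order can depend on the data.

**Theorem 5** *Let $g$ be non-rational, let $A\ge1$ be an integer and let $\zeta\in(0,1]$. There are $s_0,p_0$, depending only on $g,A,\zeta$, with the following property. If $p\ge p_0$, $s_0\le s\le p$ and $n\le p^A$, then every one-pass algorithm with $m$ rows of memory has*

$$\mathcal R_s\ge\frac{p^{-\zeta}}m.$$

The ordering in the proof only splits the sample into two batches. All three lower bounds remain valid when $\|\theta^*\|_1$ is given to the algorithm, because this norm is constant on each hard family.

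**Corollary 6** *The link $g$ is rational if and only if there is a constant $a$ with the following property. For all fixed positive integers $A,s$, all large $p$ and $n=p^A$, some one-pass algorithm with at most $p^a$ bits has $\mathcal R_s\le p^a/n$.*

Indeed, for a rational link Theorem 2 gives $a=d+2$. For any other link, Theorem 5 gives $\mathcal R_s\ge p^{-1-a}$ for large enough $s$, which exceeds $p^a/n$ when $A>2a+1$.

**Example (Logistic and Probit Regression):** Every distribution function that is real-analytic on $\mathbb R$ is non-rational. An identity $Qg=P$ would extend to $\mathbb R$, and a rational function cannot have different finite limits at $-\infty$ and $+\infty$. Theorems 4 and 5 thus cover the logistic, probit and complementary log-log links.

Some lower bound on $s$ is necessary. The contingency tables of the label with each set of $s+1$ coordinates determine $\hat\Psi$ on $\Theta_s$ for any link. They give the full-data rate with $O_s(p^{s+1}\log n)$ bits, so $s_0$ must grow at least linearly in $A$. For the logistic link, our proof of Theorem 4 gives $s_0=128A$. The other constants are not optimized.

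## 6 Comparison with SGD

In the original i.i.d. order, projected SGD attains squared error $O(p/n)$ with $O(p\log n)$ bits, for every link satisfying Assumption 1 (Section 7.1). Sparse rates are known for related methods under further conditions [Steinhardt *et al.*, 2014].

For logistic regression, this efficiency cannot be reproduced by adding up small summaries of the rows (Theorem 4). Nor can a small-memory algorithm retain it under all data-dependent orders (Theorem 5). With $n=p^A$ and $O(\log n)$ rows of memory, the best error rises from $O(p^{1-A})$ in the original order to $\Omega(p^{-\zeta}/\log n)$ in the worst order. For a rational link, the moment sketch removes all dependence on order at polynomial cost.

## 7 Proofs

### 7.1 Proofs of Proposition 1 and Theorem 2

For $\|\theta\|_1\le1$, the mean value theorem applied in (4) gives

$$\Psi(\theta)=H_\theta(\theta-\theta^*),\qquad H_\theta=H_\theta^T,\qquad \kappa I\preceq H_\theta\preceq LI. \tag{7}$$

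Let $Z=\sup_{\|\theta\|_1\le1}\|\hat\Psi(\theta)-\Psi(\theta)\|_\infty$. Estimator (5) has $\|\hat\Psi(\hat\theta)\|_\infty\le\|\hat\Psi(\theta^*)\|_\infty\le Z$, so $\|\Psi(\hat\theta)\|_\infty\le2Z$. Its error $\Delta$ is $2s$-sparse, and (7) yields

$$\kappa\|\Delta\|_2^2\le2Z\|\Delta\|_1\le2Z\sqrt{2s}\,\|\Delta\|_2.$$

Its risk is therefore at most $Cs\,\mathbb EZ^2$.

*The moment sketch.* It consists of at most $2(p+1)^{d+1}$ integers in $[-n,n]$. Since $\|\theta\|_1\le1$, each coordinate of (6) combines the empirical moments with coefficients of total absolute value at most $C$. Hoeffding's inequality and a union bound give $\mathbb EZ^2\le C\log p/n$.

For Algorithm 1, put $\Delta_r=\theta_r-\theta^*$. Feasibility and sparsity give $\|\Delta_r\|_1\le2\sqrt s\|\Delta_r\|_2$. By the projection inequality and (7),

$$\|\Delta_{r+1}\|_2^2\le\langle\Delta_{r+1},\Delta_r-\eta\hat\Psi(\theta_r)\rangle
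\le\|\Delta_{r+1}\|_2\Big[\Big(1-\frac\kappa L\Big)\|\Delta_r\|_2+\frac{2\sqrt sZ}{L}\Big].$$

Iterating from $\|\Delta_0\|_2\le1$ proves Theorem 2.

*The subsample.* Take $Q=1$. For each coordinate of $\hat\Psi-\Psi$, symmetrization and contraction bound the expected supremum over the $L_1$ ball by $C\sqrt{\log p/m}$. The bounded differences inequality and a union bound over coordinates give $\mathbb EZ^2\le C\log p/m$. This proves the bound $Cs\log p/m$.

For the bound $Cp/m$, run SGD on the stored rows as in [Nemirovski *et al.*, 2009]. Start at $\theta_1=0$, use gradients $x_r(g(x_r^T\theta_r)-y_r)$ with steps $1/(\kappa(r+1))$, and project onto the unit $L_1$ ball. The gradients have squared norm at most $p$. By (7), $e_r=\mathbb E\|\theta_r-\theta^*\|_2^2$ satisfies

$$e_{r+1}\le\Big(1-\frac2{r+1}\Big)e_r+\frac{Cp}{(r+1)^2},$$

and induction gives $e_r\le Cp/r$. This proves Proposition 1.

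Rounding each coordinate toward zero to a multiple of $n^{-2}$ adds at most $4\sqrt p/n^2$ to the recursion. For $r\le n$ this only changes $C$, which proves the claim in Section 6. ∎

### 7.2 The Hard Family

A small change of the parameter can be hidden from all low-degree moments by a small change of the design. This is the only step of the lower bounds that uses the rational degree.

**Lemma 7** *Let $D$ be an integer with $1\le D\le d(g)$. There are an integer $k\ge D$, constants $0<\tau_0\le1/(k+1)$ and $L_0>0$, and mean-one functions $\mu_\tau:\{\pm1\}^k\to[1/2,3/2]$ for $|\tau|\le\tau_0$, such that the following holds. Put*

$$t(\xi)=\frac1{k+1}\sum_{a=1}^k\xi_a,\qquad f_\tau(\xi,y)=2\mu_\tau(\xi)\,g_y(t(\xi)+\tau).$$

*Then $|f_\tau-f_{\tau'}|\le L_0|\tau-\tau'|$. Moreover, for each $y$, the multilinear expansion of $(f_\tau-f_{\tau'})(\cdot,y)$ has no terms of degree less than $D$.*

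*Proof.* Since $D\le d(g)$, the $2D$ functions $t^ag_y(t)$, with $0\le a<D$ and $y\in\{0,1\}$, are linearly independent on $[-1,1]$. Their evaluation matrix at some $2D$ points is therefore invertible. The range of $t(\xi)$ becomes dense as $k$ grows. By continuity, the functions are independent on that range for some $k$, and necessarily $k+1\ge2D$.

Let $\phi_\tau(\xi)\in\mathbb R^{2D}$ have entries $t(\xi)^ag_y(t(\xi)+\tau)$. With $\xi$ uniform, the matrix $G_\tau=\mathbb E\phi_\tau\phi_\tau^T$ is invertible at $\tau=0$, and hence nearby. Define

$$\mu_\tau=1+\phi_\tau^TG_\tau^{-1}(\mathbb E\phi_0-\mathbb E\phi_\tau).$$

This is continuously differentiable in $\tau$, and $\mu_0=1$. The range and Lipschitz claims follow for small $\tau_0$.

By construction, $\mathbb E\mu_\tau\phi_\tau=\mathbb E\phi_0$. Adding the two entries with $a=0$ gives $\mathbb E\mu_\tau=1$. The same identity shows that $(f_\tau-f_{\tau'})(\cdot,y)$ is orthogonal to $t(\xi)^a$ for every $a<D$. This difference is symmetric in $\xi$, and the symmetrization of a multilinear monomial of degree $a$ is a polynomial of degree $a$ in $t(\xi)$. The difference is therefore orthogonal to every monomial of degree less than $D$. ∎

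For the logistic link one can take $k=2D-1$. Indeed, by Rolle's theorem, a nonzero function $Q_0(t)+Q_1(t)e^t$ with $\deg Q_y<D$ has at most $2D-1$ real zeros.

Now let $p\ge 2k$ and $b=\lfloor p/(2k)\rfloor\ge p/(4k)$. Split $x=(u,v)$, where $u=(u_1,\dots,u_k)$ has $k$ blocks of length $b$ and $v$ has at least $p/2$ coordinates. A hidden index $j\in[b]^k$ selects the signs $\xi_j(u)=(u_{a,j_a})_{a\le k}$. We write $\mathbb E_j$ for the uniform average over $j$. For $\|\delta\|_1\le\tau_0$, set

$$F_{j,\delta}(x,y)=f_{\delta^Tv}(\xi_j(u),y).$$

This is a density with respect to $U$. It follows (1) with design density $\mu_{\delta^Tv}(\xi_j(u))$. Its parameter equals $1/(k+1)$ on the selected coordinates, $\delta$ on $v$, and zero elsewhere. It belongs to $\mathcal P_s$ whenever $s\ge k+\|\delta\|_0$.

We use two further properties. First,

$$F_{j,\delta}\ge\pi:=\min_{y,t}g_y(t)\in(0,1). \tag{8}$$

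Second, writing $\chi_{\Gamma,j}(u)=\prod_{a\in\Gamma}u_{a,j_a}$ for $\Gamma\subseteq[k]$, Lemma 7 gives

$$F_{j,\delta}-F_{j,\delta'}=\sum_{|\Gamma|\ge D}c_\Gamma(v,y)\,\chi_{\Gamma,j}(u),\qquad |c_\Gamma|\le L_0\|\delta-\delta'\|_1. \tag{9}$$

The coefficients $c_\Gamma$ do not depend on $j$.

### 7.3 Order Invariance and the Proof of Theorem 3

Under $F_{j,\delta}$, an algorithm could learn $j$ and then decide what to store. Order invariance lets us analyze its memory under $U$, where the data say nothing about $j$.

Let $I\subseteq[n]$ contain each index independently with probability $\pi$. For a fixed seed, let $T_I$ be the state after reading the rows in $I$ in increasing order.

**Lemma 8** *Consider an order-invariant algorithm, and let $\psi(z_1,\dots,z_n)$ be the probability that its output lies in a given set. Let $F,F'\ge\pi$ be densities with respect to $U$, and let $h=F'-F$. Then*

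$$|\mathbb E_{F'}\psi-\mathbb E_F\psi|\le\frac1\pi\,\mathbb E_{I,\omega}\,\mathbb E_U\Big|\mathbb E_U\Big[\sum_{i\in I}h(z_i)\,\Big|\,T_I\Big]\Big|. \tag{10}$$

*Proof.* For $t\in[0,1]$, write $F_t=F+th=\pi+(1-\pi)G_t$, where $G_t$ is a density. Expanding the product gives

$$\frac d{dt}\prod_iF_t(z_i)=\sum_ih(z_i)\prod_{l\ne i}F_t(z_l)
=\frac1\pi\,\mathbb E_I\Big[\sum_{i\in I}h(z_i)\prod_{l\notin I}G_t(z_l)\Big].$$

Multiply by $\psi$ and integrate under $U$. For each $I$, invariance allows us to compute $\psi$ with the rows in $I$ read first. For a fixed seed, the output then depends on those rows only through $T_I$. Integrating the other rows against $G_t$ leaves a $[0,1]$-valued function of $T_I$. Hence $|\frac d{dt}\mathbb E_{F_t}\psi|$ is at most the right side of (10). Integrate over $t$. ∎

*Proof of Theorem 3.* Take $D=d$ and $s_0=2k$. Draw $j_0\in[b]$ uniformly and compare $\delta=\pm\epsilon e_{j_0}$. The two densities differ by

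$$h=v_{j_0}(f_\epsilon-f_{-\epsilon})(\xi_j(u),y)
=2L_0\epsilon\sum_{|\Gamma|\ge d}\bar c_\Gamma(y)\,v_{j_0}\chi_{\Gamma,j}(u),$$

where $|\bar c_\Gamma|\le1$.

Fix $\Gamma$, $I$ and the seed. As $j_0$ and $(j_a)_{a\in\Gamma}$ vary, the summand runs through $M=b^{|\Gamma|+1}$ functions $\varphi_1,\dots,\varphi_M$. Under $U$ they are centered, orthogonal and bounded by 1.

For each value $o$ of $T_I$, let $\alpha_{o,l}$ be the sign of $\mathbb E_U[\sum_{i\in I}\varphi_l(z_i)\mid T_I=o]$. The function $\varphi^o=M^{-1}\sum_l\alpha_{o,l}\varphi_l$ is centered, is bounded by 1 and has variance at most $1/M$. Bernstein's inequality gives

$$\frac1M\sum_l\mathbb E_U\Big|\mathbb E_U\Big[\sum_{i\in I}\varphi_l(z_i)\,\Big|\,T_I\Big]\Big|
\le\mathbb E_U\max_o\sum_{i\in I}\varphi^o(z_i)\le\sqrt{2nB/M}+B.$$

Summing over $\Gamma$, the average of (10) over $(j_0,j)$ is at most $C\epsilon(\sqrt{nB/p^{d+1}}+B)$. Choose $\epsilon=c/(\sqrt{nB/p^{d+1}}+B)$, with $c$ small enough that this is at most $1/2$ and $\epsilon\le\tau_0$.

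Apply (10) to the event that the estimated coefficient of $v_{j_0}$ is positive. On average over the family, that coefficient has the wrong sign with probability at least $1/4$. Thus $\mathcal R_s\ge\epsilon^2/4$. ∎

### 7.4 Proof of Theorem 4

The next lemma says that $B$ bits capture only about $B/b$ terms of a sum of random rank-one tensors of high order.

**Lemma 9** *Let $D\ge2$, $n^2\le b^{D/8}$ and $|\Gamma|\ge D$, and let $b$ be large in terms of $D$. Let $u^1,\dots,u^n$ be independent uniform copies of $u$, and let $T$ be a function of them with at most $2^B$ values. For constants $c_i\in[-1,1]$, put $Y(j)=\sum_ic_i\chi_{\Gamma,j}(u^i)$. Then*

$$\mathbb E_j\mathbb E\big(\mathbb E[Y(j)\mid T]\big)^2\le\frac{16(B+1)}b+2.$$

*Proof.* Let $(\tilde u^i)_i$ be a conditionally independent copy of $(u^i)_i$ given $T$. The joint law of the two arrays has divergence $H(T)\le B$ from the product of its marginals. Put $\rho_a(i,l)=\langle u^i_a,\tilde u^l_a\rangle/b$. By the arithmetic–geometric mean inequality, the left side of the lemma is

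$$\mathbb E\sum_{i,l}c_ic_l\prod_{a\in\Gamma}\rho_a(i,l)\ \le\ \max_a\mathbb E\sum_{i,l}|\rho_a(i,l)|^D. \tag{11}$$

Fix $a$. Pairs with $|\rho_a|\le b^{-1/8}$ contribute at most $n^2b^{-D/8}\le1$.

Let $\mathcal G$ be the event that $|\langle u^i_a,u^l_a\rangle|\le b^{2/3}$ for all $i\ne l$. By Hoeffding's inequality, its complement contributes at most $n^4e^{-b^{1/3}/2}\le1$.

Fix an array in $\mathcal G$. For $J\subseteq[n]$, let $V_J$ have rows $u^i_a$, $i\in J$. If $|J|\le b^{1/3}$, Gershgorin's theorem gives $\|V_J\|_{\rm op}^2\le2b$. For $w\in\{\pm1\}^b$, define

$$J(w)=\{i:|\langle u^i_a,w\rangle|>b^{7/8}\},\qquad \Phi(w)=\|V_{J(w)}w\|_2^2/b^2.$$

We have $|J(w)|\le b^{1/3}$. Otherwise a subset of size $\lfloor b^{1/3}\rfloor$ would give $\lfloor b^{1/3}\rfloor b^{-1/4}\le2$, which is false for large $b$.

Let $w$ be uniform, and let $\mathbf g$ be a standard Gaussian vector in $\mathbb R^J$. For fixed $J$ with $|J|\le b^{1/3}$,

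$$\mathbb E_we^{\|V_Jw\|_2^2/(8b)}=\mathbb E_{\mathbf g}\mathbb E_we^{\langle V_J^T\mathbf g,w\rangle/\sqrt{4b}}
\le\mathbb E_{\mathbf g}e^{\|\mathbf g\|_2^2/4}=2^{|J|/2}.$$

On $\{J(w)=J\}$ we have $b\Phi(w)\ge|J|b^{3/4}$, so $e^{b\Phi/16}\le e^{b\Phi/8}e^{-|J|b^{3/4}/16}$. Summing over $J$ gives

$$\mathbb E_we^{b\Phi(w)/16}\le\big(1+\sqrt2\,e^{-b^{3/4}/16}\big)^n\le e^{1/n}.$$

Under the product law, the variable $\frac b{16}\mathbf 1_{\mathcal G}\sum_l\Phi(\tilde u^l_a)$ therefore has exponential moment at most $e$. By Donsker–Varadhan, its mean under the joint law is at most $B+1$. Since $|\rho|^D\le\rho^2$, the remaining pairs in (11) contribute at most $16(B+1)/b$. ∎

*Proof of Theorem 4.* Take $D=32A$ and $s_0=2k$. For large $p$ we have $b\ge\sqrt p$, so $n^2\le b^{D/8}$. Let $s'=\min\{\lfloor s/2\rfloor,\lfloor\sqrt m\rfloor\}$ and $\epsilon=c_0/\sqrt m$, where $c_0\le\tau_0$. Let $\delta$ have entries $\pm\epsilon$ in its first $s'$ coordinates and zeros elsewhere. Every resulting $F_{j,\delta}$ belongs to $\mathcal P_s$.

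Suppose $\delta$ and $\delta'$ differ in one coordinate, and insert (9) into (10). Fix $I$ and the seed, and condition additionally on all $(v_i,y_i)$. By Jensen's inequality, this can only increase the bound. Lemma 9 now applies to each $\Gamma$, and $(B+1)/b\le Cm$. By Cauchy–Schwarz,

$$\mathbb E_j\big|\mathbb E_{F_{j,\delta}}\psi-\mathbb E_{F_{j,\delta'}}\psi\big|\le C\epsilon\sqrt m\le\frac12$$

for small enough $c_0$.

Apply this to the event that the estimate of the differing coordinate is positive. With $j$ and $\delta$ uniform, each of the $s'$ signs is wrong with probability at least $1/4$. Hence $\mathcal R_s\ge s'\epsilon^2/4$, which is the stated bound. ∎

### 7.5 Sums with Adaptive Coefficients

Without invariance, the coefficients in Lemma 9 must be allowed to depend on $j$ and on earlier rows. We also need a tail bound.

**Lemma 10** *Fix an integer $A\ge1$, a number $\zeta\in(0,1]$ and an even integer $q\ge8A/\zeta$. Put $D=2A(3q+11)$ and fix $k\ge D$. Let $N=p^A$ and $n\le N$, and let $z_1,\dots,z_n$ be i.i.d. from $U$. Suppose that*

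$$h_j(z)=\sum_{|\Gamma|\ge D}c_\Gamma(v,y)\chi_{\Gamma,j}(u)\quad\text{satisfies}\quad |h_j|\le1.$$

*Let $a_i(j)\in[-1,1]$ be a function of $j,z_1,\dots,z_{i-1}$, and put $Y(j)=\sum_ia_i(j)h_j(z_i)$. Let $T$ be a function of the rows with at most $2^B$ values, where $B=m(p+1)$. For $p$ large in terms of $A,\zeta,q,k$, and an independent uniform $j$,*

$$\mathbb P\big\{|\mathbb E[Y(j)\mid T]|>p^\zeta\sqrt m\big\}\le2N^{-3}.$$

Here and below, conditional expectations are taken with $j$ held fixed.

*Proof.* Take $p$ large enough that $b\ge2\sqrt p$ and $N\ge4^k$. For any function $\alpha$ of $j$ with $|\alpha|\le1$, and any $2\le\ell\le b$, we have

$$\|\mathbb E_j\alpha(j)h_j\|_{L^\ell(U)}\le2^k(\ell/b)^{D/2}. \tag{12}$$

To see this, note that $|c_\Gamma|\le1$. The polynomial $\mathbb E_j\alpha(j)\chi_{\Gamma,j}$ has degree $|\Gamma|$ and $b^{|\Gamma|}$ coefficients, each at most $b^{-|\Gamma|}$ in absolute value. Its $L^2$ norm is thus at most $b^{-|\Gamma|/2}$. Bonami's inequality and summation over $\Gamma$ give (12).

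Write $\beta_i(j)=a_i(j)h_j(z_i)$, and let $Y_J=\sum_{i\in J}\beta_i$ for $J\subseteq[n]$.

*Step 1: all short sums have small moments in $j$.* Let $\mathcal G_1$ be the event that

$$|\mathbb E_j\beta_{i_1}\cdots\beta_{i_{q-1}}\beta_i|\le N^{-q}\qquad\text{whenever } i_1,\dots,i_{q-1}<i.$$

For each tuple, condition on the rows before $i$ and use (12) with $\ell=2$. Chebyshev's inequality and a union bound give

$$\mathbb P(\mathcal G_1^c)\le N^{3q}4^k(2/b)^D\le N^{-10}.$$

On $\mathcal G_1$, if $i$ exceeds every element of $J$, then $|\mathbb E_jY_J^{q-1}\beta_i|\le1$. The binomial theorem yields

$$\mathbb E_j(Y_J+\beta_i)^q\le\mathbb E_jY_J^q+q+2^q(\mathbb E_jY_J^{q-2}+1).$$

For $K\ge1$, let $\Lambda=\max_{|J|\le K}\mathbb E_jY_J^q$. Adding elements in increasing order gives $\Lambda\le K(q+2^q(\Lambda^{1-2/q}+1))$. Consequently, on $\mathcal G_1$,

$$(\mathbb E_jY_J^q)^{1/q}\le C\sqrt K\qquad\text{for all }|J|\le K. \tag{13}$$

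*Step 2: each memory value correlates with few rows.* Put $W=p^\zeta\sqrt m$. For each value $o$ of $T$, let $E_o$ be the set of $j$ with $|\mathbb E[Y(j)\mid T=o]|>W$, and let $w_o$ be its uniform measure. Let $\alpha_o(j)$ be the sign of that conditional expectation on $E_o$, and zero elsewhere. These functions are deterministic.

Call $i$ *heavy for $o$* if $|\mathbb E_j\alpha_o\beta_i|>N^{-4}$. Set $\ell=bN^{-12/D}$. Since $12A/D\le2/q\le1/4$, we have $2\le\ell\le b$. By (12) and Markov's inequality, given the earlier rows, $i$ is heavy for $o$ with probability at most $(2^kN^{-2})^\ell\le N^{-\ell}$.

Set $K=\lceil2(B+10)/\ell\rceil\le Cmp^{2/q}$. Let $\mathcal G_2$ be the event that every $o$ has fewer than $K$ heavy indices. Then

$$\mathbb P(\mathcal G_2^c)\le2^BN^KN^{-\ell K}\le N^{-10}.$$

*Step 3: conclusion.* On $\mathcal G=\mathcal G_1\cap\mathcal G_2$, separate the heavy indices from the others. Hölder's inequality and (13) give, for every $o$,

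$$\mathbb E_j\alpha_oY\le N^{-3}+Cw_o^{1-1/q}\sqrt K.$$

Call $o$ *typical* if $\mathbb P(\mathcal G^c\mid T=o)\le N^{-4}$. The other values have total probability at most $2N^{-6}$. Since $|Y|\le N$, every typical $o$ satisfies

$$w_oW\le\mathbb E[\mathbb E_j\alpha_oY\mid T=o]\le2N^{-3}+Cw_o^{1-1/q}\sqrt K.$$

If $w_o\ge N^{-3}$, this implies

$$W\le2+CN^{3/q}\sqrt K\le Cp^{(3A+1)/q}\sqrt m\le Cp^{\zeta/2}\sqrt m,$$

which is false for large $p$. Thus $w_o<N^{-3}$ for typical $o$. The probability in the lemma is at most $N^{-3}+2N^{-6}\le2N^{-3}$. ∎

### 7.6 Proof of Theorem 5

Choose $q$ and $D$ as in Lemma 10 with $\zeta/3$ in place of $\zeta$, and take $k$ from Lemma 7. Put

$$s_0=k+1,\qquad W=p^{\zeta/3}\sqrt m,\qquad \gamma=\frac1{20W},\qquad \epsilon=\frac{\pi\gamma}{L_0}.$$

For large $p$ we have $\epsilon\le\tau_0$. Let $F_{j,\pm}=F_{j,\pm\epsilon e_1}$ and $h_j=(F_{j,+}-F_{j,-})/(2L_0\epsilon)$. By Lemma 7 and (9), the functions $h_j$ satisfy the conditions of Lemma 10. By (8),

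$$F_{j,\pm}=\pi(1\pm\gamma h_j)+(1-\pi)G_j, \tag{14}$$

where $G_j$ is a density that does not depend on the sign.

*The order.* Generate each row from the mixture (14). Present the rows from the first component first, with indices increasing within each batch. This order is independent of the seed, so its expected error is a lower bound on (3).

Fix the seed and the index set of the first batch, both of which are independent of $j$ and the sign. Relabel that batch $z_1,\dots,z_{n'}$, and let $T_i$ be the state after $i$ rows. We show that the law of $T_{n'}$ under $1+\gamma h_j$ is, on average over $j$, within total variation $1/4$ of its law under $U$. All expectations over rows below are under $U$.

*Truncation.* The likelihood ratio $R_i=R_i(j,T_i)$ of the state satisfies

$$R_0=1,\qquad R_i=\mathbb E[R_{i-1}(1+\gamma h_j(z_i))\mid T_i].$$

Define a truncated version by $\tilde R_0=\bar R_0=1$ and

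$$\tilde R_i=\mathbb E[\bar R_{i-1}(1+\gamma h_j(z_i))\mid T_i],\qquad \bar R_i=\min\{\tilde R_i,2\}.$$

By induction, $0\le\bar R_i\le\tilde R_i\le R_i$ and $\tilde R_i\le4$.

Given $T_l$, later states are independent of $z_1,\dots,z_l$. Hence, for $1\le l\le i$,

$$\mathbb E[\tilde R_l\mid T_i]=\mathbb E[\bar R_{l-1}(1+\gamma h_j(z_l))\mid T_i].$$

Put $Y_i(j)=\sum_{l\le i}\frac12\bar R_{l-1}h_j(z_l)$. Summing the last identity over $l$ gives

$$\tilde R_i=1+2\gamma\,\mathbb E[Y_i(j)\mid T_i]-\sum_{l<i}\mathbb E[\tilde R_l-\bar R_l\mid T_i]. \tag{15}$$

Lemma 10 applies to $Y_i$ and $T_i$, because $\bar R_{l-1}/2\in[0,1]$ depends only on $j$ and earlier rows. The last sum in (15) is nonnegative. So $\tilde R_i\le1+2\gamma W<2$, except with probability $2N^{-3}$ over $j$ and the rows. It follows that

$$\mathbb E_j\mathbb E(\tilde R_i-\bar R_i)\le4N^{-3}.$$

Using (15) again, together with $|Y_{n'}|\le N$, the average total variation distance is

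$$\mathbb E_j\mathbb E(1-R_{n'})_+\le\mathbb E_j\mathbb E(1-\tilde R_{n'})_+
\le2\gamma(W+2N^{-2})+4N^{-2}\le\frac14.$$

*Conclusion.* The same argument applies to $-h_j$. The state laws for the two signs are therefore within total variation $1/2$ on average over $j$. The second batch has the same law for both signs, so reading it cannot increase this distance. The estimated coefficient of $v_1$ thus has the wrong sign with average probability at least $1/4$. For large $p$,

$$\mathcal R_s\ge\frac{\epsilon^2}4=\frac{c\,p^{-2\zeta/3}}m\ge\frac{p^{-\zeta}}m.\qquad∎$$

## 8 Conclusion

For bounded sparse binary GLMs with an unknown near-uniform design, the rational degree of the link governs one-pass compression. A finite degree permits a polynomial-size sketch with the full-data rate. For logistic regression and all other non-rational links, at polynomial sample sizes and sparsity above a constant, subsampling with $m\ge s^2$ rows is nearly optimal among order-invariant methods. At a large enough constant sparsity, it is also nearly optimal among all one-pass methods that must tolerate data-dependent orders.

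We leave open the factor $\log p$ in Theorem 4, the dependence on $s$ in Theorem 5, and the extension to unbounded responses such as Poisson counts.
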